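# Data Cleansing Through Saddle Points: Sharp Error Bounds for SGD-Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

The SGD-influence estimator of Hara, Nitanda, and Maehara predicts, from one training run, how a model changes when instances are removed. For non-convex losses and $T$ steps with learning rate $\gamma/\sqrt T$, its known error bounds grow exponentially in $\sqrt T$. We show that the error tends to zero on smooth strict-saddle problems whose gradient noise is non-degenerate at the saddles. From any initialization, with high probability, the one-epoch error is at most $m^2T^{-1/2+\varepsilon}$, simultaneously for all sets of $m\le T^{1/4-\varepsilon}$ removed instances. The minima may form manifolds. If they are non-degenerate, the final error is $O(m^2/T)$, even for multi-epoch SGD. The exponents $1/2$, $1/4$, and $1$ are optimal, and they do not depend on the number or the conditioning of the saddles.

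## 1 Introduction

A model can often be improved by removing a few harmful training instances. To choose them, one needs to know what retraining without them would produce. Hara et al. (2019) estimate this by linearizing stochastic gradient descent (SGD) along the recorded run, which requires neither convexity nor an optimal model.

Their non-convex theorem (Theorem 6 of the arXiv version) considers one epoch with learning rate $\gamma/\sqrt T$. If $G$, $\Lambda$, and $L$ bound the gradient, the Hessian, and the Lipschitz constant of the Hessian, it bounds the error for one removed instance by

$$\exp\big(O(\gamma\Lambda\sqrt T)\big)\,\gamma^2TG^2L/\Lambda .\tag{1}$$

This bound diverges. Later analyses keep the exponential (Shi et al., 2025), bound the sum of the learning rates (Wang et al., 2025), or assume contraction along the run (Luo et al., 2023). Moreover, data cleansing removes a set of instances that is selected after the run has been seen. This leads to the following problem.

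**Problem 1 (Validity of Data Cleansing).** For a long run of non-convex SGD, determine how accurate the estimator is, uniformly over the removed set, and how large that set may be.

The obstacle is that every saddle point amplifies perturbations. Even if SGD leaves all saddles within $O(\sqrt T\log T)$ steps, Grönwall's inequality loses a factor $T^C$, where $C$ grows with the number and the conditioning of the saddles. We show that these amplifications do not multiply. Their total effect is at most $T^{1/4+\varepsilon}$, essentially that of a single saddle.

This paper makes three contributions.

- We replace (1) by $T^{-1/2+\varepsilon}$ on strict-saddle problems, with the same estimator and learning rate. The guarantee extends to all sets of up to $T^{1/4-\varepsilon}$ instances at once.
- For non-degenerate minima, we prove the rate $1/T$ and allow many epochs.
- We show that both rates and the threshold $T^{1/4}$ are sharp.

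We assume more than (1) does, and our bounds hold with high probability over the data. Some change of this kind is necessary, because no bound valid for every data set can avoid the exponential (Theorem 6).

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $D^k$ for the $k$-th derivative. Positive constants $c,C$ may change from line to line. They may depend on the problem constants $p,b,\gamma,\mu,\beta,|\mathcal V|,(B_k)$ introduced below, and on $\varepsilon$. They never depend on $T$, $N$, or the removed set.

## 2 Preliminaries

Let $z_1,\dots,z_N$ be i.i.d. instances and $\ell(z;\theta)$ a loss with parameter $\theta\in\mathbb R^p$. Put $g(z;\theta)=\nabla_\theta\ell(z;\theta)$. The risk is $F(\theta)=\mathbb E\,\ell(z;\theta)$, and the noise covariance is $\Sigma(\theta)=\operatorname{Cov}g(z;\theta)$.

**SGD.** Each of $K$ epochs partitions the indices into mini-batches $S_t$ of a fixed size $b$, so that $T-1=KN/b$. The batches and the initial parameter $\theta^{[1]}$ are arbitrary but independent of the data, and we condition on them. Random reshuffling is thus included. The update is

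$$\theta^{[t+1]}=\theta^{[t]}-\frac\eta b\sum_{i\in S_t}g(z_i;\theta^{[t]}),\qquad \eta=\gamma/\sqrt T .$$

## 3 SGD-Influence

We use the definition of Hara et al. (2019), with a set in place of one instance.

**Definition 2 (SGD-Influence of a Set).** For $U\subset\{1,\dots,N\}$, let $\theta_{-U}^{[1]}=\theta^{[1]}$ and

$$\theta_{-U}^{[t+1]}=\theta_{-U}^{[t]}-\frac\eta b\sum_{i\in S_t\setminus U}g(z_i;\theta_{-U}^{[t]}).$$

The *SGD-influence* of $U$ at step $t$ is $\theta_{-U}^{[t]}-\theta^{[t]}$.

## 4 Estimating SGD-Influence

### 4.1 The Estimator

Let $H^{[t]}=b^{-1}\sum_{i\in S_t}\nabla^2_\theta\ell(z_i;\theta^{[t]})$. Starting from $\Delta\theta_{-U}^{[1]}=0$, define

$$\Delta\theta_{-U}^{[t+1]}=(I-\eta H^{[t]})\,\Delta\theta_{-U}^{[t]}+\frac\eta b\sum_{i\in S_t\cap U}g(z_i;\theta^{[t]}).$$

For $U=\{j\}$ and $t=T$, this is the estimator $\Delta\theta_{-j}$ of Hara et al. By linearity, $\Delta\theta_{-U}^{[T]}=\sum_{j\in U}\Delta\theta_{-j}$. We study

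$$\mathrm{Err}^{[t]}(U)=\big\|(\theta_{-U}^{[t]}-\theta^{[t]})-\Delta\theta_{-U}^{[t]}\big\| .$$

### 4.2 Properties of $\Delta\theta_{-U}$

**Assumption 3.** There are constants $B_k$, $\mu>0$, $\beta\in(0,1)$, and a finite set $\mathcal V\subset\mathbb R$ with the following properties.

- **(A1) Smoothness.** $\|D_\theta^k\ell(z;\theta)\|\le B_k$ for all $k\ge1$, $z$, and $\theta$. Also, $F(\theta^{[1]})-\inf F\le B_0$. We write $G=B_1$, $\Lambda=B_2$, $L=B_3$.
- **(A2) Łojasiewicz inequality.** $\|\nabla F(\theta)\|\ge\mu\min\{1,\operatorname{dist}(F(\theta),\mathcal V)^\beta\}$ for all $\theta$.
- **(A3) Strict saddles.** Every $\theta$ with $\|\nabla F(\theta)\|\le\mu$ satisfies (S) or (M):
  - (S) $\lambda_{\min}(\nabla^2F(\theta))\le-\mu$ and $\Sigma(\theta)\succeq\mu I$.
  - (M) For some number $f$, we have $0\le2\mu(F-f)\le\|\nabla F\|^2$ on the ball of radius $\mu$ about $\theta$.

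  Such a point is of *saddle type* if (S) holds, and of *minimum type* otherwise.

To see the scope of these conditions, assume (A1) and let $\|\nabla F\|$ be bounded away from zero outside a compact set. Suppose that $F$ is Morse–Bott, meaning that its critical points form manifolds with non-degenerate normal Hessians. If $\Sigma$ is non-singular at the critical points other than local minima, then (A2) and (A3) follow by compactness. Noise is not required at the minima.

This situation is generic. Add $\langle v+\zeta,\theta\rangle$ to the loss, where $\zeta$ is a small, bounded, centered, non-degenerate random vector drawn independently for each instance. By Sard's theorem, the risk becomes a Morse function for almost every small $v$.

**General Minima.** Call an instance *early* if it is used in the first $C_0\sqrt T\log T$ steps, where $C_0$ depends only on the problem constants. If $U$ contains $m_0$ early instances, put

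$$\omega(U)=m_0T^{-1/4}+|U|\,T^{-1/2}.$$

**Theorem 4.** Let Assumption 3 hold, let $K=1$, and fix $\varepsilon\in(0,1/4)$. For all large $T$, with probability at least $1-T^{-c}$, every $U$ with $\omega(U)\le T^{-\varepsilon}$ satisfies

$$\max_{t\le T}\|\theta_{-U}^{[t]}-\theta^{[t]}\|\le T^\varepsilon\omega(U),\qquad \max_{t\le T}\mathrm{Err}^{[t]}(U)\le T^\varepsilon\omega(U)^2 .$$

Applying the theorem with $\varepsilon/2$ gives the error bound $|U|^2T^{-1/2+\varepsilon}$ whenever $|U|\le T^{1/4-\varepsilon}$. For single instances that are not early, which is all but a vanishing fraction, the error is at most $T^{-1+\varepsilon}$. The initial parameter may lie exactly on a saddle.

**Non-Degenerate Minima.** Near a non-degenerate minimum, SGD forgets the amplification caused by the saddles.

**Theorem 5.** Let Assumption 3 hold, with $\nabla^2F\succeq\mu I$ at all points of minimum type. Let the number of epochs satisfy $N/b\ge C_0\sqrt T\log T$, and fix $\varepsilon\in(0,1/4)$. For all large $T$, with probability at least $1-T^{-c}$, every $U$ with $|U|\le T^{1/4-\varepsilon}$ satisfies

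$$\|\theta_{-U}^{[T]}-\theta^{[T]}\|\le C|U|/\sqrt T,\qquad \mathrm{Err}^{[T]}(U)\le C|U|^2/T .$$

The condition on epochs allows any $K\le cN/\log^2N$.

**Optimality.** The next theorem shows that the exponents above cannot be improved.

**Theorem 6.** Each of the following holds, for all large $T$, for some fixed problem with $b=K=1$ that satisfies Assumption 3. In (b) and (c), the problem also satisfies the hypotheses of Theorem 5.

- (a) With probability at least $1/2$, for every $1\le m\le cT^{1/4}$, some set of $m$ instances has $\mathrm{Err}^{[T]}\ge cm^2T^{-1/2}$.
- (b) With probability at least $1/2$, some set of at most $CT^{1/4}$ instances has $\mathrm{Err}^{[T]}\ge1$.
- (c) With probability at least $1/2$, for every $1\le m\le\sqrt T/\log T$, some set of $m$ instances, none of them early, has $\mathrm{Err}^{[T]}\ge cm^2/T$.
- (d) Some data set in the support of the distribution has $\mathrm{Err}^{[T]}(\{1\})\ge e^{\gamma\sqrt T/2}$.

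The proofs are in Appendix A. The upper bounds rest on three ideas. First, a smooth family of trajectories of bounded length can be stretched and folded only a few times, so most of its members are stable. Second, resampling a few stretches of the data shows that SGD behaves like a typical member of such a family, at the noise scale $\sqrt\eta$. Third, interpolation with a high derivative turns this stability into a second-order error bound.

## 5 Guarantees for Linear Influence Estimation

Let $\mathcal R$ be a validation loss with bounded first and second derivatives, and let $u=\nabla\mathcal R(\theta^{[T]})$. The algorithm of Hara et al. computes all scores $\langle u,\Delta\theta_{-j}\rangle$ in one backward pass. Let $\hat U$ consist of the $m$ instances with the most negative scores, or of all instances with negative scores if there are fewer.

**Corollary 7.** Let $m\le T^{1/4-\varepsilon}$. With probability at least $1-T^{-c}$, the gap

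$$\mathcal R(\theta_{-\hat U}^{[T]})-\min_{|U|\le m}\mathcal R(\theta_{-U}^{[T]})$$

is $O(m^2T^{-1/2+\varepsilon})$ in the setting of Theorem 4, and $O(m^2/T)$ in that of Theorem 5.

*Proof.* The change $\mathcal R(\theta_{-U}^{[T]})-\mathcal R(\theta^{[T]})$ equals the total score of $U$ up to $O(\mathrm{Err}^{[T]}(U)+\|\theta_{-U}^{[T]}-\theta^{[T]}\|^2)$. The theorems, applied with $\varepsilon/4$, bound this remainder uniformly in $U$. The set $\hat U$ minimizes the total score. ∎

## 6 Related Studies

**Influence Estimation.** Koh and Liang (2017) estimate influence at a strongly convex optimum. For SGD, the closest results are (1) and the bounds of Shi et al. (2025). With $x=\Lambda\sum_t\eta_t$, the latter bound the error of a corrected multi-epoch estimator by $LG^2(e^{2x}-1-2xe^x)/(2b^2\Lambda^3)$. In our setting, $x$ has order $\sqrt T$. Wang et al. (2025) obtain a bound independent of $T$ for schedules with bounded total step size. Luo et al. (2023) prove time-uniform bounds for a related estimator when the linearized steps contract in expectation. Gunn (2026) predicts deletions accurately, assuming that the Taylor coefficients in the data weights decay. Deng et al. (2026) study the sources of error and give a computable proxy for it. In contrast, we derive stability from conditions on the risk and the noise, for runs that pass through expanding regions.

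**Saddle Points and Stability.** The strict-saddle condition is due to Ge et al. (2015). Gonen and Shalev-Shwartz (2017) use it to prove stability of empirical risk minimizers. Hardt et al. (2016) prove stability of non-convex SGD with learning rates $O(1/t)$. Logarithmic escape times and passage through chains of saddles are well studied for diffusions (Kifer, 1981; Bakhtin, 2011; Yang et al., 2017). Those results describe one trajectory, whereas we must compare many runs driven by the same data.

**Borrowed Techniques.** Lemma 11 adapts the subdivision idea of Yomdin (1987). It is a finite-time relative of the result of Burguet (2020) that, for smooth maps, exponential growth of derivatives at typical points requires entropy. Trading a perturbation of the state for one of the noise is the idea behind the formula of Bismut (1984). Lemma 9 is the Łojasiewicz length argument (see Kurdyka, 1998). Lemma 15 composes SGD with the gradient flow, in the spirit of Katzenberger (1991).

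## 7 Conclusion

On smooth strict-saddle problems with noisy saddles, the SGD-influence estimator has polynomially small error. We determined the rates and the number of removals that it tolerates. The constants depend on the dimension, and the exponent $c$ in the failure probability may be small. Non-smooth losses and saddles with singular noise, both of which occur in neural networks, are not covered.

## A Proof of Theorems

Throughout, $T$ is large, "w.h.p." means with probability at least $1-\eta^c$, and all $o(1)$ terms are uniform. We may assume $\mu\le1\le\Lambda,L$. Put

$$n=\lceil1/\eta\rceil,\qquad h=n\eta\in[1,2],\qquad\rho=\sqrt\eta\log(1/\eta).$$

Let $g_t=b^{-1}\sum_{i\in S_t}g(z_i;\cdot)$ and $v_t=b^{-1}\sum_{i\in S_t\cap U}g(z_i;\cdot)$. An SGD step is $P_t(x)=x-\eta g_t(x)$, and a counterfactual step is $P_t+\eta v_t$. Let $\Phi_{s,t}=P_{t-1}\circ\dots\circ P_s$.

We group the steps into *blocks* of length $n$. With $t_k=1+kn$, block $k$ has the map $\Psi_k=\Phi_{t_{k-1},t_k}$ and ends at $y_k=\theta^{[t_k]}$. By the chain rule and Grönwall's inequality, a composition of at most $\tau n$ steps is $e^{2\Lambda\tau}$-Lipschitz, and its $k$-th derivative is bounded in terms of $k$ and $\tau$.

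Let $\varphi_u$ be the time-$u$ map of the flow $\dot x=-\nabla F(x)$. Let $\mathcal B$ be the ball of radius $\eta^{-2}$ about $\theta^{[1]}$. Since $T$ steps move a point by $O(1/\eta)$, all runs and perturbed runs below stay in $\mathcal B$.

We use four standard inequalities.

- *Landau–Kolmogorov.* For a smooth map $f$ on a cube $Q$, put $[f]_{k,Q}=\operatorname{side}(Q)^k\sup_Q\|D^kf\|$. If $\operatorname{diam}f(Q)\le\delta$, then
$$[f]_{k,Q}\le C_r\,\delta^{1-k/r}(\delta+[f]_{r,Q})^{k/r}\qquad(1\le k\le r).\tag2$$
- *Burkholder.* Martingale differences satisfy $\|\sum_iY_i\|_{L^q}^2\le C_q\sum_i\|Y_i\|_{L^q}^2$ for $q\ge2$.
- *Sobolev.* On a ball of fixed radius in $\mathbb R^p$, we have $\sup\|f\|^q\le C_q\int(\|f\|^q+\|Df\|^q)$ for $q>p$.
- *Esseen (1966).* A random vector $X\in\mathbb R^p$ satisfies $\sup_x\mathbb P(\|X-x\|\le R)\le C_pR^p\int_{\|\zeta\|\le1/R}|\mathbb Ee^{i\langle\zeta,X\rangle}|\,d\zeta$.

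### A.1 SGD and the Gradient Flow

**Lemma 8.** (i) The following event $\mathcal E$ holds w.h.p.: for all $x\in\mathcal B$ and $s\le t\le\min(s+n,T)$,

$$\|\Phi_{s,t}(x)-\varphi_{\eta(t-s)}(x)\|+\|D\Phi_{s,t}(x)-D\varphi_{\eta(t-s)}(x)\|\le\rho .$$

(ii) If block $k$ lies in the first epoch, $y$ is a fixed point of saddle type, and $R\ge\eta^{3/4}$, then

$$\sup_x\mathbb P(\|\Psi_k(y)-x\|\le R)\le C(R/\sqrt\eta)^p .$$

*Proof.* (i) Fix $s$ and $x$. The pair $X_i=(\Phi_{s,i}(x),D\Phi_{s,i}(x))$ obeys $X_{i+1}=X_i-\eta V_i(X_i)$, where $V_i(\theta,Y)=(g_i(\theta),Dg_i(\theta)Y)$. This field is bounded and Lipschitz on $\{\|Y\|\le e^{2\Lambda}\}$. Let $\bar X_i$ solve the same recursion with $\mathbb EV_i$. By Grönwall's inequality,

$$\max_i\|X_i-\bar X_i\|\le C\max_i\Big\|\eta\sum_{s\le l<i}(V_l-\mathbb EV_l)(\bar X_l)\Big\|.$$

The window meets at most two epochs. Within each, the summands are independent, centered, and bounded. Hoeffding's maximal inequality therefore gives

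$$\mathbb P\big(\max_i\|X_i-\bar X_i\|>r\sqrt\eta\big)\le Ce^{-cr^2}.\tag3$$

The Euler scheme $\bar X_i$ is within $C\eta$ of the flow and its derivative. Take $r=\frac14\log(1/\eta)$ and a union bound over $s$ and an $\eta$-net of $\mathcal B$. Bounded first and second derivatives extend the estimate to all of $\mathcal B$.

(ii) Number the steps of the block from $0$. Let $\bar\theta_i$ be gradient descent on $F$ from $y$, and let $d_i$ be the SGD iterate from $y$ minus $\bar\theta_i$. With $\xi_i=(g_i-\nabla F)(\bar\theta_i)$,

$$d_{i+1}=(I-\eta\nabla^2F(\bar\theta_i))d_i-\eta\xi_i-\eta(Dg_i-\nabla^2F)(\bar\theta_i)d_i+O(\eta\|d_i\|^2).$$

By (3), $\|d_i\|_{L^q}\le C_q\sqrt\eta$. The third term is a martingale difference, so Burkholder's inequality gives

$$d_n=-\eta\sum_i\bar Z_i\xi_i+\mathrm{rem},\qquad\|\mathrm{rem}\|_{L^q}\le C_q\eta .$$

Here the matrices $\bar Z_i$ are deterministic, with singular values in $[c,C]$.

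Since $\Sigma$ is Lipschitz, the first $cn$ of the independent, bounded vectors $\bar Z_i\xi_i$ have covariance at least $cI$. The characteristic function of their full sum thus has modulus at most $e^{-cn\|\zeta\|^2}$ for $\|\zeta\|\le c$. By Esseen's inequality, the sum lies in a given ball of radius $2R/\eta$ with probability at most $C(R/\sqrt\eta)^p$. Finally, $q=2p$ gives $\mathbb P(\|\mathrm{rem}\|>R)\le C\eta^{p/2}\le C(R/\sqrt\eta)^p$. ∎

**Lemma 9.** There is a constant $\mathcal L$, depending only on the problem constants, with the following property. Suppose that $x_0=\theta^{[1]}$ and $\|x_k-\varphi_h(x_{k-1})\|\le\eta^{1/3}$ for $k\le k_1$, where $k_1\le\log^2(1/\eta)$. Then $\sum_{k\le k_1}\|x_k-x_{k-1}\|\le\mathcal L$. Moreover, for every $x$,

$$\|\nabla F(x)\|^2\le C\|\varphi_h(x)-x\|.\tag4$$

*Proof.* Let

$$\psi(v)=\int_{\inf F}^v\frac{ds}{\mu\min\{1,\operatorname{dist}(s,\mathcal V)^\beta\}} .$$

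Then $|\psi(v)-\psi(v')|\le C(|v-v'|+|v-v'|^{1-\beta})$. By (A2), $\psi\circ F$ decreases along the flow at rate at least $\|\nabla F\|$. Hence $\|\varphi_h(x)-x\|\le\psi(F(x))-\psi(F(\varphi_h(x)))$. Along the sequence, these bounds telescope up to $Ck_1\eta^{(1-\beta)/3}=o(1)$. Since $\psi(F(x_0))\le C$, the first claim follows.

For (4), note that $\|\nabla F(\varphi_u(x))\|\ge e^{-\Lambda u}\|\nabla F(x)\|$. Thus $c\|\nabla F(x)\|^2\le F(x)-F(\varphi_h(x))\le G\|\varphi_h(x)-x\|$. ∎

Let $\mathcal N_a$ be the set of points of minimum type with $\|\nabla F\|<a$. Put $\kappa=\Lambda/\mu$ and $a_0=\mu^2/(4\Lambda L)$.

**Lemma 10.** (i) For $a\le a_0$, the $(a/\Lambda)$-neighborhood of $\mathcal N_a$ lies in $\mathcal N_{2a}$, and $\varphi_u(\mathcal N_a)\subset\mathcal N_{\kappa ae^{-\mu u}}$.

(ii) On $\mathcal N_{a_0/2}$, we have $\sup_{u\ge0}\|D^k\varphi_u\|\le C_k$ for every $k\ge1$.

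(iii) Fix $a\le a_0/(2\kappa)$ and assume $\mathcal E$. Let $x_{i+1}=P_i(x_i)+e_i$ be a sequence in $\mathcal B$ with $\sum\|e_i\|=o(1)$ over any $n$ consecutive steps. If it starts in $\mathcal N_a$, then it stays in $\mathcal N_{2\kappa a}$.

*Proof.* (i) Let $x\in\mathcal N_a$. While the flow remains in the ball of (M), the gap $F-f$ decays at least as fast as $e^{-2\mu u}$, and $\sqrt{F-f}$ decreases at rate at least $\sqrt{\mu/2}\,\|\nabla F\|$. The length after time $u$ is therefore at most $e^{-\mu u}\|\nabla F(x)\|/\mu<\mu$. So the flow stays in the ball and converges to a local minimizer, where the gradient vanishes and the Hessian is positive semidefinite. Consequently,

$$\|\nabla F(\varphi_u(x))\|<\kappa ae^{-\mu u},\qquad\nabla^2F(\varphi_u(x))\succeq-\tfrac\mu4e^{-\mu u}I.\tag5$$

The points $\varphi_u(x)$, and the points within $a/\Lambda$ of $x$, thus have gradient norm at most $\mu$ and violate (S). Both inclusions follow.

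(ii) By (5), the propagators of the linearized flow have norm at most $e^{1/4}$. Variation of constants and induction on $k$ give $\|D^k\varphi_u\|\le C_k(1+u)^{k-1}$ on $\mathcal N_{a_0}$. The velocity $-\nabla F\circ\varphi_u$ is $O(e^{-\mu u})$ there, and its derivative of order $2k$ is $O((1+u)^{2k})$. Apply (2) with $r=2k$ on a cube of fixed size about any point of $\mathcal N_{a_0/2}$. The $k$-th derivative of the velocity is then $O(e^{-\mu u/2}(1+u)^k)$, which is integrable in $u$.

(iii) Fix an integer $j$ with $\kappa e^{-\mu j}\le1/2$. During $jn$ steps, the sequence is within $o(1)$ of the flow, which stays in $\mathcal N_{\kappa a}$ and ends in $\mathcal N_{a/2}$. By (i), the sequence stays in $\mathcal N_{2\kappa a}$ and ends in $\mathcal N_a$. Repeat the argument. ∎

From now on, fix $a=a_0/(128\kappa^2)$. Let $k_*$ be the first $k$ with $y_k\in\mathcal N_a$, and let $t_*=t_{k_*}$. Put

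$$A=\lceil\mathcal L/r_0\rceil\,\lceil(2/\mu)\log(1/\eta)\rceil+1 .$$

The small constant $r_0$ is chosen in Lemma 13 and depends only on the problem constants. We choose $C_0$ so that $t_A\le C_0\sqrt T\log T$. In both theorems, the first $A$ blocks then lie in the first epoch.

### A.2 Stability Through the Saddles

The next lemma is deterministic. Its essential feature is that the base $4$ does not depend on the Lipschitz constant of the maps. A *cube of generation $j$* is a dyadic subcube of $W=[-1,1]^d$ with side $2^{1-j}$.

**Lemma 11.** Fix $d$, $p$, $\mathcal L$, and numbers $(\Lambda_k)_{k\ge1}$. There are $\delta,c,C>0$ such that the following holds for every $M$. Let $\Theta_i:\mathbb R^p\to\mathbb R^p$ satisfy $\|D^k\Theta_i\|\le\Lambda_k$ for all $k$, and let $\Pi_i:\mathbb R^d\to\mathbb R^p$ be linear with $\|\Pi_i\|\le\delta$. Let $x_0$ be constant, and put

$$x_i(w)=\Theta_i(x_{i-1}(w))+\Pi_iw\qquad(1\le i\le M).$$

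Suppose that $\sum_i\|x_i(w)-x_{i-1}(w)\|\le\mathcal L$ for all $w\in W$. Then, on all but a fraction $Ce^{-cM}$ of the cubes of generation $2M$, every $x_i$ is $C4^M$-Lipschitz.

*Proof.* Choose $r\ge2$ with $2^r\ge\Lambda_1+1$. Say that $x_i$ is *controlled* on $Q$ if $\operatorname{diam}x_i(Q)\le\delta$ and $[x_i]_{r,Q}\le\delta$.

Suppose that $x_{i-1}$ is controlled on $Q$. By (2), $[x_{i-1}]_{k,Q}\le C\delta$ for all $k\le r$. For small $\delta$, the chain rule gives

$$[x_i]_{r,Q}\le\Lambda_1\delta+C\delta^2\le2^r\delta,\qquad[x_i]_{1,Q}\le C_1\delta .$$

Hence $[x_i]_{r,Q'}\le\delta$ on every child $Q'$ of $Q$. Fix $j$ with $\sqrt d\,C_12^{-j}\le1/8$. On each cube $j$ generations below $Q'$, the image of $x_i$ has diameter at most $\delta/8$.

Draw $w$ uniformly from $W$. We define nested cubes $Q_i\ni w$, starting with $Q_0=W$. Let $Q_i'$ be the child of $Q_{i-1}$ that contains $w$. If $\operatorname{diam}x_i(Q_i')\le\delta$, put $Q_i=Q_i'$. Otherwise, call $i$ a *split*, and let $Q_i$ be the cube $j$ generations below $Q_i'$ that contains $w$. In both cases, $x_i$ is controlled on $Q_i$.

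Consider a split $i$. Let $i'$ be the previous split, or $0$ if there is none. The set $x_{i'}(Q_i')$ lies within $\delta/8$ of some point $y$. Some point of $x_i(Q_i')$ is farther than $\delta/2$ from $y$. Therefore, on at least one of the $2^{jd}$ candidates for $Q_i$, we have $\|x_i-x_{i'}\|\ge\delta/4$ everywhere. Designate one such candidate, using only the cubes revealed up to $Q_i'$. Call the split *successful* if $Q_i$ is the designated cube.

Given the revealed cubes, $w$ is uniform on $Q_i'$. So each split succeeds with conditional probability $2^{-jd}$. The length bound allows at most $4\mathcal L/\delta$ successes. The probability of more than $M/j$ splits is thus at most

$$\mathbb P\big(\mathrm{Bin}(\lfloor M/j\rfloor,2^{-jd})\le4\mathcal L/\delta\big)\le Ce^{-cM}.$$

Outside this event, each $Q_i$ has generation at most $2M$. It then contains the generation-$2M$ cube of $w$, and (2) gives $\|Dx_i\|\le C4^M$ on it. ∎

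A *kicked orbit* is a sequence with $x_0=y_0$ and $x_k=\Psi_k(x_{k-1})+e_k$. We first allow kicks at a bounded number of blocks.

**Lemma 12.** Fix $J$ and $\varepsilon\in(0,1/8]$. W.h.p., the following holds for every $\mathcal K\subset\{1,\dots,A\}$ such that $|\mathcal K|\le J$ and $y_{k-1}$ is of saddle type for all $k\in\mathcal K$. Every kicked orbit with $e_k=0$ outside $\mathcal K$ and $\|e_k\|\le\eta^{1/2+\varepsilon}$ satisfies $\max_{k\le A}\|x_k-y_k\|\le\eta^{\varepsilon/2}$.

*Proof.* There are at most $(A+1)^J=\eta^{-o(1)}$ sets $\mathcal K$, so we may fix a nonempty one. Replace the instances used in the blocks of $\mathcal K$ by fresh copies, and mark the resulting objects with primes. The new data set has the original law, so it suffices to prove the claim for the primed run. Note that $\Psi_k'=\Psi_k$ for $k\le A$ outside $\mathcal K$.

*Step 1: most members of a smooth family are stable.* Condition on the original data and assume $\mathcal E$. For $w=(w_k)_{k\in\mathcal K}\in W=[-1,1]^d$, where $d=p|\mathcal K|$, define

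$$x_0(w)=y_0,\qquad x_k(w)=\Psi_k(x_{k-1}(w))+2\rho w_k,$$

with $w_k=0$ outside $\mathcal K$. By Lemma 9, these orbits have length at most $\mathcal L$.

Fix a large integer $\tau$. Cut $\{1,\dots,A\}$ after each multiple of $\tau$ and each element of $\mathcal K$. This gives $M$ pieces, with $A/\tau\le M\le A/\tau+J+1$. Apply Lemma 11 to the compositions of the $\Psi_k$ over these pieces.

Call a cube of generation $3M$ *safe* if it lies in the interior of a non-exceptional cube of generation $2M$. The fraction of unsafe cubes is at most $Ce^{-cM}+2d\,2^{-M}\le\eta^c$. Write $|w|=\max_k\|w_k\|$. If $w^*$ lies in a safe cube, then

$$\max_{k\le A}\|x_k(w)-x_k(w^*)\|\le\Gamma|w-w^*|\quad\text{whenever }|w-w^*|\le1/\Gamma,\tag6$$

where $\Gamma=C8^M$. Indices inside a piece cost only the constant factor $e^{2\Lambda\tau}$. Since $\Gamma\le C\eta^{-C'/\tau}$ with $C'$ independent of $\tau$, we can fix $\tau$ so that $(2\Gamma)^{J+1}\le\eta^{-\varepsilon/2}$ for small $\eta$.

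*Step 2: the primed run is a typical member.* For $k\in\mathcal K$, put

$$w_k^*=(\Psi_k'-\Psi_k)(y_{k-1}')/(2\rho).$$

On $\mathcal E'$, we have $w^*\in W$ and $x_k(w^*)=y_k'$ for all $k\le A$.

Each fresh map $\Psi_k'$ is independent of the original data and of the earlier fresh blocks, which together determine $y_{k-1}'$. Also, $8^{-M}\ge\eta^{1/4}$. We may therefore apply Lemma 8(ii) successively to the blocks of $\mathcal K$. For each cube $Q$ of generation $3M$, this gives

$$\mathbb P\big(w^*\in Q,\ y_{k-1}'\text{ is of saddle type for all }k\in\mathcal K\big)\le\big(C8^{-M}\log(1/\eta)\big)^d .$$

The sum over the unsafe cubes is at most $C\eta^c\log^d(1/\eta)$. So w.h.p., if the saddle-type condition holds, then $w^*$ satisfies (6).

*Step 3: kicked primed orbits are nearby members.* Let $x_k'=\Psi_k'(x_{k-1}')+e_k$ be an orbit as in the statement. Then $x_k'=x_k(w)$, where $2\rho w_k=(\Psi_k'-\Psi_k)(x_{k-1}')+e_k$. On $\mathcal E\cap\mathcal E'$, the map $\Psi_k'-\Psi_k$ is $2\rho$-Lipschitz on $\mathcal B$. Hence

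$$\|w_k-w_k^*\|\le\|x_{k-1}(w)-x_{k-1}(w^*)\|+\eta^\varepsilon .$$

The right side involves only earlier coordinates of $w$. By induction and (6), the $i$-th element $k$ of $\mathcal K$ satisfies $\|w_k-w_k^*\|\le(2\Gamma)^i\eta^\varepsilon\le\eta^{\varepsilon/2}/\Gamma$. One more use of (6) proves the claim. ∎

**Lemma 13.** Fix $\varepsilon\in(0,1/8]$. W.h.p., $k_*\le A$, and every kicked orbit with all $\|e_k\|\le\eta^{1/2+2\varepsilon}$ satisfies $\max_{k\le k_*}\|x_k-y_k\|\le2\eta^{\varepsilon/2}$.

*Proof.* Assume $\mathcal E$. We first prove stability up to $\bar k=\min(k_*,A)$.

By Lemma 9 and (4), only $O(1)$ indices $k<A$ have $\|\nabla F(y_k)\|\ge a$. Every other $y_k$ with $k<\bar k$ is of saddle type. Divide $\{1,\dots,\bar k\}$ into consecutive groups of $l=\lfloor\varepsilon\log(1/\eta)/(8\Lambda)\rfloor$ indices. From each complete group, pick one $k$ with $y_{k-1}$ of saddle type. The resulting set $\mathcal K$ has size at most $A/l=O(1)$.

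Given the kicked orbit, let $\tilde x_0=y_0$, let $\tilde x_k=x_k$ for $k\in\mathcal K$, and let $\tilde x_k=\Psi_k(\tilde x_{k-1})$ otherwise. Every $k\le\bar k$ is within $2l$ of the preceding element of $\mathcal K\cup\{0\}$. So the kicks of $\tilde x$, and the distances $\|\tilde x_k-x_k\|$ for $k\le\bar k$, are at most

$$2l\,e^{4\Lambda l}\,\eta^{1/2+2\varepsilon}\le\eta^{1/2+\varepsilon}.$$

Lemma 12 now gives stability up to $\bar k$.

Next, suppose that $k_*>A$. We show that this contradicts stability. Let $l_0=\lceil(2/\mu)\log(1/\eta)\rceil$. By Lemma 9 and the choice of $A$, the sequence $y_k$ has length at most $r_0$ on some interval $[k_0,k_0+l_0]\subset[1,A]$. By (4), $\|\nabla F(y_{k_0})\|\le C\sqrt{r_0}<a$ for small $r_0$. Thus $y_{k_0}$ is of saddle type.

Put $H=\nabla^2F(y_{k_0})$. From the ball of radius $2r_0$ about $y_{k_0}$, the flow moves by $O(\sqrt{r_0})$ in time $h$. On that ball, we therefore have $\|D\Psi_k-e^{-hH}\|\le C\sqrt{r_0}$.

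Since $H$ has at most $p$ eigenvalues, some $\nu\in[\mu/2,\mu]$ makes all eigenvalues of $H+\nu I$ at least $\mu/(8p)$ in absolute value. Let $v_+$ and $v_-$ be the components of $v$ in the expanding and contracting subspaces of $e^{-h(H+\nu I)}$. The form $q(v)=\|v_+\|^2-\|v_-\|^2$ satisfies $q(e^{-h(H+\nu I)}v)\ge q(v)+c\|v\|^2$. We fix $r_0$ so small that

$$q(Yv)\ge e^{2h\nu}q(v)\quad\text{whenever }\|Y-e^{-hH}\|\le C\sqrt{r_0}.\tag7$$

This choice depends only on the problem constants.

Apply a single kick of size $\eta^{3/4}$ at $k_0$, along an eigenvector for $\lambda_{\min}(H)$. This vector lies in the expanding subspace. By stability, $x_k-y_k=o(1)$ on the whole interval. Each block thus multiplies this difference by an averaged Jacobian to which (7) applies. It follows that

$$\|x_{k_0+l_0}-y_{k_0+l_0}\|\ge\eta^{3/4}e^{\mu l_0/2}\ge\eta^{-1/4},$$

a contradiction. ∎

**Lemma 14.** Fix $\varepsilon\in(0,1/8]$. On the event of Lemma 13, suppose that $U$ has $m_0$ early instances, with $m_0\sqrt\eta\le\eta^{3\varepsilon}$. Then, for all $t\le t_*$,

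$$\|\theta_{-U}^{[t]}-\theta^{[t]}\|\le\eta^{-4\varepsilon}m_0\sqrt\eta,\qquad\mathrm{Err}^{[t]}(U)\le\eta^{-7\varepsilon}m_0^2\eta .$$

*Proof.* We may assume $m_0\ge1$. We exaggerate the removal by the factor $\alpha=\eta^{3\varepsilon}/(m_0\sqrt\eta)\ge1$. For $s\in[0,1]$, define

$$f_1(s)=\theta^{[1]},\qquad f_{t+1}(s)=P_t(f_t(s))+s\alpha\eta\,v_t(f_t(s)).$$

Then $f_t(0)=\theta^{[t]}$, $f_t(1/\alpha)=\theta_{-U}^{[t]}$, and $f_t'(0)/\alpha=\Delta\theta_{-U}^{[t]}$.

At the ends of blocks, $f_t(s)$ is a kicked orbit with kicks at most $C\alpha\eta m_0\le\eta^{1/2+2\varepsilon}$. By Lemma 13, $\operatorname{diam}f_t([0,1])\le\delta:=C\eta^{\varepsilon/2}$ for all $t\le t_*$.

Fix $r\ge2$ and put $Y_t=1+\sup_s\|f_t^{(r)}(s)\|$. By (2),

$$\|f_t^{(k)}\|\le C_r\delta^{1-k/r}Y_t^{k/r}\qquad(1\le k\le r).\tag8$$

Hence a product of derivatives of $f_t$ of total order at most $r$ is bounded by $C_rY_t$. If the product has at least two factors, it is bounded by $C_r\delta Y_t$. Differentiating the recursion $r$ times gives

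$$Y_{t+1}\le\big(1+\eta\Lambda+C_r\eta\delta+C_r\alpha\eta|S_t\cap U|\big)Y_t .$$

Since $\eta(t_*-1)\le2A$, $\delta=o(1)$, and $\alpha\eta m_0=o(1)$, we obtain $Y_t\le e^{3\Lambda A}$ for small $\eta$. This is a power of $1/\eta$ that does not depend on $r$. For a large fixed $r$, (8) therefore gives $\|f_t'\|,\|f_t''\|\le\eta^{-\varepsilon}$. Taylor's theorem on $[0,1/\alpha]$ proves both bounds. ∎

### A.3 Proof of Theorem 4

It remains to control the long phase near the minima, where SGD need not contract. Let $\mathcal N$ be the set of points of $\mathcal N_{8\kappa a}$ within $\eta^{-2}/2$ of $\theta^{[1]}$.

**Lemma 15.** Let $K=1$ and fix $\varepsilon>0$. W.h.p., $\|D\Phi_{s,t}\|+\|D^2\Phi_{s,t}\|\le\eta^{-\varepsilon}$ on $\mathcal N$, for all $s\le t\le T$.

*Proof.* Fix $s$ and $x\in\mathcal N_{16\kappa a}$. For a given $t$, put $R_i=\varphi_{\eta(t-i-1)}\circ P_i-\varphi_{\eta(t-i)}$. Telescoping gives

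$$\Phi_{s,t}=\varphi_{\eta(t-s)}+\sum_{i=s}^{t-1}R_i\circ\Phi_{s,i}.$$

By Lemma 10(ii), in every $C^k$ norm on $\mathcal N_{a_0/4}$,

$$R_i=-\eta\,D\varphi_{\eta(t-i-1)}\,(g_i-\nabla F)+O(\eta^2).$$

Thus $R_i=O(\eta)$ and $\mathbb ER_i=O(\eta^2)$ in these norms. Moreover, $R_i$ is independent of the earlier steps.

Let $\tau$ be the first $i$ with $\Phi_{s,i}(x)\notin\mathcal N_{a_0/4}$. Put

$$X_i^{(k)}=1_{\{\tau>i\}}\|D^k\Phi_{s,i}(x)\|,\qquad Y_i=1_{\{\tau>i\}}D^k(R_i\circ\Phi_{s,i})(x).$$

Then $X_t^{(k)}\le C+\|\sum_{i<t}Y_i\|$. By the chain rule, $\|Y_i\|\le C\eta(X_i^{(k)}+\Xi_i)$, where $\Xi_i$ is a fixed polynomial in $X_i^{(1)},\dots,X_i^{(k-1)}$. The conditional mean of $Y_i$ given the past obeys the same bound with $\eta^2$ in place of $\eta$. Burkholder's inequality yields

$$\|X_t^{(k)}\|_{L^q}^2\le C+C(\eta^2+T\eta^4)\sum_{s\le i<t}\big(\|X_i^{(k)}\|_{L^q}^2+\|\Xi_i\|_{L^q}^2\big).$$

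Since $T\eta^2=\gamma^2$, Grönwall's inequality and induction on $k$ give $\|X_t^{(k)}\|_{L^q}\le C_{k,q}$ for all $k$ and $q$.

Balls of a fixed small radius about points of $\mathcal N$ lie in $\mathcal N_{16\kappa a}$. On $\mathcal E$, Lemma 10(iii) gives $\tau>T$ for every $x$ in these balls. By Sobolev's inequality,

$$\mathbb E\Big[1_{\mathcal E}\sup_{\mathcal N}\big(\|D\Phi_{s,t}\|+\|D^2\Phi_{s,t}\|\big)^q\Big]\le C_q\operatorname{vol}(\mathcal B)\le C_q\eta^{-2p}.$$

Apply Markov's inequality with a large $q$, and a union bound over $s$ and $t$. ∎

*Proof of Theorem 4.* Assume $\mathcal E$ and the events of Lemmas 13–15, applied with $\varepsilon/5$. Put $\Gamma=\eta^{-\varepsilon/5}$, $m=|U|\ge1$, $\omega=\omega(U)$, and $x_t=\theta_{-U}^{[t]}$. By Lemma 14,

$$\|x_t-\theta^{[t]}\|\le C\Gamma^4\omega,\qquad\mathrm{Err}^{[t]}(U)\le C\Gamma^7\omega^2\qquad(t\le t_*).$$

In particular, $x_{t_*}\in\mathcal N_{2a}$. Since $m\eta=o(1)$, both runs stay in $\mathcal N_{4\kappa a}$ after $t_*$. So every point within $o(1)$ of either run lies in $\mathcal N$.

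For $t\ge t_*$, we have the exact identities

$$x_t-\theta^{[t]}=\Phi_{t_*,t}(x_{t_*})-\Phi_{t_*,t}(\theta^{[t_*]})+\sum_{i=t_*}^{t-1}\Big[\Phi_{i+1,t}\big(P_i(x_i)+\eta v_i(x_i)\big)-\Phi_{i+1,t}\big(P_i(x_i)\big)\Big],$$

$$\Delta\theta_{-U}^{[t]}=D\Phi_{t_*,t}(\theta^{[t_*]})\,\Delta\theta_{-U}^{[t_*]}+\sum_{i=t_*}^{t-1}\eta\,D\Phi_{i+1,t}(\theta^{[i+1]})\,v_i(\theta^{[i]}).$$

Each sum has at most $m$ nonzero terms. By Lemma 15, the first identity gives

$$d:=\max_t\|x_t-\theta^{[t]}\|\le C\Gamma^5\omega=o(1).$$

The segment from $P_i(x_i)$ to $x_{i+1}$ lies within $C(d+\eta)$ of $\theta^{[i+1]}$. Corresponding terms of the two sums therefore differ by at most $C\Gamma\eta(d+\eta)$. Subtracting the identities, we get

$$\mathrm{Err}^{[t]}(U)\le\Gamma\,\mathrm{Err}^{[t_*]}(U)+\Gamma\|x_{t_*}-\theta^{[t_*]}\|^2+C\Gamma m\eta(d+\eta)\le C\Gamma^9\omega^2 .$$

For large $T$, we have $C\Gamma^9\le T^\varepsilon$. None of the events used depends on $U$. ∎

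### A.4 Proof of Theorem 5

Let $m=|U|\ge1$. Let $d_k$ and $E_k$ be the norm of the influence and the error at step $t_k$. Assume $\mathcal E$, and apply Lemmas 13 and 14 with $\varepsilon/5$. Then $k_*\le A$ and $d_{k_*},E_{k_*}=o(1)$.

For $k\ge k_*$, Lemma 10 shows that the flow from any point within $o(1)$ of $y_k$ visits only points of minimum type. At such starting points, $\|D\Psi_{k+1}\|\le e^{-\mu}+\rho\le1-c$.

A block contains at most $2m$ occurrences of instances of $U$. Compose the maps $P_t+s\eta v_t$ over the block, and regard the result as a function of $(x,s)\in\mathbb R^p\times[0,1]$. By Grönwall's inequality, its derivatives $\partial_s$, $\partial_x^2$, $\partial_x\partial_s$, and $\partial_s^2$ are $O(m\eta)$, $O(1)$, $O(m\eta)$, and $O(m^2\eta^2)$, respectively. The estimator is propagated by the linearization of this function at $(y_k,0)$. Hence

$$d_{k+1}\le(1-c)d_k+Cm\eta,\qquad E_{k+1}\le(1-c)E_k+C(d_k+m\eta)^2 .$$

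The first inequality keeps $d_k=o(1)$, so both hold for all $k\ge k_*$ by induction.

At least $c/\eta$ blocks follow $k_*$, so the contributions of $d_{k_*}$ and $E_{k_*}$ become exponentially small. At the last complete block, $d_k\le Cm\eta$ and $E_k\le Cm^2\eta^2$. The remaining steps change only the constants. ∎

### A.5 Proof of Theorem 6

For (a), (b), and (d), let $z$ be uniform on the unit ball of $\mathbb R^p$, let $\theta^{[1]}=0$, and let

$$\ell(z;\theta)=V(\|\theta\|)-\chi(\|\theta\|)\langle z,\theta\rangle .$$

Here $\chi$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. The smooth function $V$ has $V'(r)=-r$ on $[0,1]$ and $V'(r)=r-3$ on $[2,4]$. In addition, $V'$ is negative on $(0,3)$, positive on $(3,\infty)$, and eventually constant.

The risk $V(\|\theta\|)$ is Morse–Bott. Its critical points are the origin, where the noise is non-degenerate, and the minimizers $\|\theta\|=3$. So Assumption 3 holds. For $p=1$, the minima are non-degenerate.

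**The linear phase.** While the run is in the unit ball,

$$\theta^{[t+1]}=(1+\eta)^t\sqrt\eta\,\xi_t,\qquad\xi_t=\sqrt\eta\sum_{i\le t}(1+\eta)^{-i}z_i .$$

Fix a large $R$, and let $\bar t$ be the last time with $\lambda:=(1+\eta)^{\bar t}\sqrt\eta\le1/(200R)$. By Doob's inequality and the central limit theorem, with probability at least $3/4$ we have $\max_t\|\xi_t\|\le R$ and $\|\xi_{\bar t}\|\ge1/R$. With probability $1-o(1)$, the event $\mathcal E$ holds, and for every unit vector $e$ at least $cn$ indices $i\le n$ have $\langle z_i,e\rangle\ge1/2$. The last fact follows from the law of large numbers on a finite net of directions. Assume all these events.

Remove a set $U$ of $m\le51R/\sqrt\eta$ indices, all at most $n$. Then $\theta_{-U}^{[i]}=o(1)$ for $i\le n$. By induction, both runs stay in the unit ball for $t\le\bar t$, and

$$\theta_{-U}^{[t+1]}-\theta^{[t+1]}=-\eta\sum_{i\in U,\,i\le t}(1+\eta)^{t-i}\big(z_i+\theta_{-U}^{[i]}\big).$$

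Let $\delta$ be this difference at $t=\bar t$. If $\langle z_i,e\rangle\ge1/2$ for all $i\in U$, then

$$\|\delta\|\le2\lambda m\sqrt\eta,\qquad-\langle\delta,e\rangle\ge\lambda m\sqrt\eta/25 .\tag9$$

**(a)** Take $p=2$, $m\le1/(4R\sqrt\eta)$, and $e$ orthogonal to $\xi_{\bar t}$. By (9), the segment between the two runs at step $\bar t+1$ lies in the annulus $\lambda/(2R)\le\|x\|\le1$. Their directions $x/\|x\|$ differ by at least $cm\sqrt\eta$.

Within a bounded number of blocks, the flow carries this annulus into $5/2\le\|x\|\le3$ and preserves directions. On $\mathcal E$, the SGD map over these blocks is $O(\rho)$-close to the flow in $C^1$. The difference of directions therefore changes by only $O(\rho m\sqrt\eta)$.

After that, the noise vanishes. Each step preserves both directions, and multiplies $\|x\|-3$ and the radial component of the estimator by $1-\eta$. The estimator is at most polynomially large when this phase begins, so its final radial component is $O(e^{-c\sqrt T})$.

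If $e_1$ and $e_2$ are the two final directions, the radial component of the true influence is $-\frac32\|e_1-e_2\|^2+O(e^{-c\sqrt T})$. Hence $\mathrm{Err}^{[T]}(U)\ge cm^2\eta$.

**(b)** Take $p=1$, $e=\operatorname{sign}\xi_{\bar t}$, and $m=\lceil50R/\sqrt\eta\rceil$. By (9), the two runs lie on opposite sides of the origin at step $\bar t+1$, at a distance from it that is bounded below. On $\mathcal E$, they converge to $3e$ and $-3e$. The estimator tends to zero as in (a). Thus the error is $6-o(1)$.

**(c)** Let $\ell(z;\theta)=\log(1+e^\theta)-z\theta$ with $z\sim\mathrm{Bernoulli}(1/3)$, and start at the minimizer $-\log2$. Let $\sigma$ be the logistic function. With probability $1-o(1)$, the event $\mathcal E$ holds and at least $n/4$ indices in $[T-2n,T-n)$ have $z_i=1$. Remove $m$ of them.

By Lemma 10(iii), both runs stay in a small interval on which $\sigma\le1/2$ and $\sigma''\ge c$. The influence $d_t$ is nonpositive, and $d_t\le-cm\eta$ during the last $n$ steps. The signed error $E_t=d_t-\Delta\theta_{-U}^{[t]}$ satisfies

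$$E_{t+1}=\big(1-\eta\sigma'(\theta^{[t]})\big)E_t-\tfrac\eta2\sigma''(\zeta_t)d_t^2+\eta1_{\{t\in U\}}\big(\sigma(\theta_{-U}^{[t]})-\sigma(\theta^{[t]})\big)$$

for intermediate points $\zeta_t$. Both forcing terms are nonpositive. Summing over the last $n$ steps gives $E_T\le-cm^2\eta^2$.

**(d)** In the problem of (a), take $z_1=(1/2,0)$, $z_2=-(1+\eta)z_1$, and $z_i=0$ for $i\ge3$. The run stays at the origin from step $3$ on, so $\|\Delta\theta_{-1}\|=\eta(1+\eta)^{T-2}/2$. The true influence has norm at most $2G\eta T$. For large $T$, the error therefore exceeds $e^{\gamma\sqrt T/2}$. ∎
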